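# No Closed Form for Collaborative Learning in Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the weighted collaborative bandit model of Réda, Vakili and Kaufmann, the cost of best arm identification for $M$ agents is governed by a convex program. In the classical special cases it is, up to a constant, an explicit sum of inverse squared gaps. We ask whether every weight matrix has such a closed form, with coefficients tailored to the matrix. The answer is no, already for weights derived from a similarity between binary features. There, any expression built from the inverse squared gaps with positive coefficients, sums and maxima is either off by a factor $M^{\Omega(1)}$ or has length $\exp(M^{\Omega(1)})$. For sums of maxima of unlimited length, the worst-case loss is exactly the effective number of agents. In terms of $M$, its exponent lies between $1/10$ and $1/3$. It follows that phased elimination with a schedule and confidence widths fixed in advance can be polynomially suboptimal. For mixtures of a few clusterings, which include personalized federated bandits, we give a closed form and a fixed schedule that attains it.

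## 1 Introduction

The weighted collaborative bandit model (Réda et al., 2022) has $M$ agents and $K$ arms. Agent $n$ observes rewards of mean $\mu_{k,n}$ when it draws arm $k$. A known matrix $W=(w_{n,m})$, with nonnegative entries and columns summing to one, defines the mixed means
$$\mu'_{k,m}:=\sum_{n=1}^M w_{n,m}\,\mu_{k,n}.$$
Each agent $m$ must find the arm $k^\star_m$, assumed unique, that maximizes $\mu'_{k,m}$. Its gaps are $\Delta'_{k,m}:=\mu'_{k^\star_m,m}-\mu'_{k,m}$ for $k\ne k^\star_m$, and $\Delta'_{k^\star_m,m}$ is the smallest of these. Réda et al. prove that error probability $\delta$ requires about $T^\star_W(\mu)\log(1/\delta)$ samples, where $T^\star_W(\mu)$ is the value of a convex program. Their algorithm W-CPE-BAI nearly matches this bound by solving a related program in each phase.

Bandit complexities are more often written as formulas. With one agent, $T^\star_W$ is of order $\sum_k\Delta_k^{-2}$. For the personalized weights $w_{n,m}=\alpha\mathbb 1(n=m)+(1-\alpha)/M$, the pure exploration version of PF-UCB (Shi et al., 2021) has a cost bound of order
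$$\sum_k\Big[\frac{1-\alpha}{\min_m(\Delta'_{k,m})^2}+\sum_m\frac{\alpha}{(\Delta'_{k,m})^2}\Big]\log\frac1\delta \tag{1}$$
(Réda et al., 2022, Appendix E). Each term corresponds to a stream of samples, planned in advance, that runs until some group of agents has eliminated an arm.

Since $W$ is known beforehand, one could spend unlimited effort on finding the right groups and coefficients. This suggests our question: *does every weight matrix have a formula of this kind that approximates $T_W^\star$ on all instances?* The question also bears on algorithms. Réda et al. state their belief that optimal phased algorithms must depart from deterministic sampling schemes, but they do not prove it.

**Related work** Shidani and Vakili (2024) obtain order-optimal regret in this model, again by solving a convex program. In combinatorial pure exploration, Chen et al. (2017) show that a previously proposed sum of inverse squared gaps can be polynomially smaller than the true complexity. In linear bandits, Balagopalan et al. (2026, Appendix G) separate the design-based complexity from a particular gap-based term. Each of these separations concerns one formula. We know of no earlier result that excludes all formulas tailored to the structure of the problem.

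General maxima of additive set functions can be polynomially far from submodular functions (Badanidiyuru et al., 2012), but that does not say which functions arise from a weight matrix. Our use of symmetric subcoalitions comes from the lower bounds of Immorlica et al. (2008) for cost sharing. We also use the self-bounding property of maxima of additive functions (see Vondrák, 2010) and formula balancing (Brent, 1974).

**Contributions** We show that, for natural similarity weights, no short formula does much better than the one that looks only at the smallest gap (Theorem 1). We then derive polynomial lower bounds for algorithms with fixed schedules and for algorithms whose workloads are monotone in the gaps (Theorem 3). A similar bound holds for sharing the exploration cost among agents (Theorem 4). On the positive side, every matrix has a formula within a factor $4M^{1/3}$, and a mixture of $h$ clusterings has one within a factor $h^2$ (Theorems 5 and 6).

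**Notation** We write $w_m$ for column $m$ of $W$, and $t(A):=\sum_{n\in A}t_n$. The symbols $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum, and $\otimes$ is the tensor product. A function $g$ is *submodular* if $g(c\vee c')+g(c\wedge c')\le g(c)+g(c')$. Sets are identified with their indicator vectors.

## 2 Collaborative Best-Arm Identification

Rewards are independent and Gaussian with unit variance. An algorithm is $\delta$-correct if, on every instance, all agents output their optimal arms with probability at least $1-\delta$. Its exploration cost is the total number of samples. For $t\in\mathbb R_+^M$, let
$$V_m(t):=\sum_n\frac{w_{n,m}^2}{t_n},\qquad\text{with }0/0:=0.$$
The complexity $T^\star_W(\mu)$ is the least value of $\sum_k\|t_k\|_1$ subject to
$$V_m(t_k)+V_m(t_{k^\star_m})\le(\Delta'_{k,m})^2/2\quad\text{for all } m \text{ and } k\neq k^\star_m. \tag{2}$$
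If $W$ has a positive diagonal, the expected sample counts of any $\delta$-correct algorithm, divided by $\log(1/(2.4\delta))$, satisfy (2) (Réda et al., 2022, Theorem 1).

For a *hardness vector* $c\in\mathbb R_+^M$, call $t$ *feasible* if $c_mV_m(t)\le1$ whenever $c_m>0$. Define
$$v(c)=v_W(c):=\min\{\|t\|_1: t\text{ is feasible for }c\},\qquad \gamma=\gamma(W):=v([M]).$$
With $c_k:=((\Delta'_{k,m})^{-2})_m$, Lemma 1 of Réda et al. (2022) reads
$$2\sum_kv(c_k)\le T^\star_W(\mu)\le4\sum_kv(c_k).$$
For two arms we have $c_1=c_2=c$ and $T^\star_W(\mu)=8v(c)$, because $1/a+1/b\ge4/(a+b)$ with equality at $a=b$. If $W$ is invertible, as it is in all our lower bounds, every positive $c$ arises from a two-armed instance. So it suffices to study $v$.

We call $\gamma$ the *effective number of agents*. It equals $M$ for independent agents and $1$ for uniform weights.

**Lemma 1.** *The function $v$ is nondecreasing and positively homogeneous, and $v(c\vee c')\le v(c)+v(c')$. Moreover:*

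*(i) If $t$ is feasible for $c$, then $t(A)\ge c_m\,w_m(A)^2$ for all $m$ and $A\subseteq[M]$.*

*(ii) $\max_mc_m\le v(c)\le\gamma\max_mc_m$, and $\gamma\le M$.*

*(iii) $\sqrt{v(c)}=\max_\lambda\sum_n\big(\sum_m\lambda_mc_mw_{n,m}^2\big)^{1/2}$, where $\lambda$ ranges over probability vectors.*

*(iv) $v_{W\otimes W'}(c\otimes c')=v_W(c)\,v_{W'}(c')$.*

The proof is in Appendix C. For a set $S$, $\log v(S)$ is the order-2 Rényi capacity of the columns in $S$, for which (iii) and (iv) are classical (see Nakiboğlu, 2019).

**Definition 1.** An *expression of length $N$* is a binary tree with $N$ leaves of the form $u\,c_m$, $u\ge0$, whose internal nodes are $+$ or $\max$. A *gap sum* is a function
$$\phi(c)=\sum_j\max_m u_{j,m}c_m,\qquad u_{j,m}\ge0,$$
with any finite number of terms. The *distortion* of a function $\Phi$ is the least $\beta$ such that some multiple of $\Phi$ lies between $v$ and $\beta v$. We write $\rho(W)$ for the infimum of the distortions of gap sums.

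The bracket in (1) is a gap sum. So is $\max_mc_m$, which gives $\rho(W)\le\gamma(W)$.

Our results on algorithms need a larger class of functions. For a finite $H\subset\mathbb R_+$, take the infimum of the distortions on $H^M$ of nondecreasing submodular functions on $H^M$. Let $\sigma(W)$ be the supremum of this quantity over $H$.

Any function with $g(c\vee c')=\max(g(c),g(c'))$ is nondecreasing and submodular. Each term of a gap sum has this property, so
$$\sigma(W)\le\rho(W)\le\gamma(W).$$

## 3 Lower Bounds on Closed Forms

Réda et al. suggest deriving $W$ from a similarity between the biomarkers of subpopulations. Let the agents be the $M=2^d$ profiles $x\in\{0,1\}^d$, and let the similarity be multiplied by $(1-\alpha)/(1+\alpha)$ for each marker on which two profiles differ. The normalized weight matrix is $W_\alpha^{\otimes d}$, where
$$W_\alpha:=\frac12\begin{pmatrix}1+\alpha&1-\alpha\\1-\alpha&1+\alpha\end{pmatrix}.$$
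Uniform choices of $t$ and $\lambda$ give $\gamma(W_\alpha)=1+\alpha^2$. Hence $\gamma(W_\alpha^{\otimes d})=(1+\alpha^2)^d$, a fixed power of $M$.

**Theorem 1.** *Let $0<\alpha\le1/30$, $d\ge4/\alpha^2$ and $W=W_\alpha^{\otimes d}$. Every expression of length $N$ has distortion at least*
$$\frac{\gamma^{1-30\alpha}}{4(1+4\log N)^2}.$$
*Moreover, $\ \tfrac14\gamma^{1-30\alpha}\le\sigma(W)\le\rho(W)\le\gamma$.*

For fixed $\alpha<1/30$, an expression with distortion $M^{o(1)}$ therefore has length $\exp(M^{\Omega(1)})$. The proof also allows each leaf to be any nondecreasing submodular function vanishing at zero, such as a weighted $\ell_p$ norm. Letting $\alpha$ tend to zero in the proof determines the worst case exactly.

**Corollary 1.** *For every $\Gamma\ge1$, $\ \sup\{\rho(W):\gamma(W)\le\Gamma\}=\Gamma$. The same holds for $\sigma$.*

**Proof sketch** The full proof is in Appendix A.1. A small random set $E$ of agents has $v(E)\approx\gamma$, whereas a Hamming ball of radius $O(\alpha d)$ costs only $\gamma^{O(\alpha)}$. We show that a submodular function, averaged over translations, cannot be much larger on $E$ than on the ball.

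For each $x\in E$, we add many random points of the subcube below $x$. By symmetry, $x$ then contributes almost nothing, and the new points have about half its weight. Repeating this step moves nearly the whole value into the ball. Finally, a variance argument shows that an expression of length $N$ has a submodular minorant that retains an $\Omega(1/\log^2N)$ fraction of its expected value on $E$. ∎

**A small example** The power of $M$ in Theorem 1 is small. A different matrix gives a larger exponent for gap sums. Let
$$U:=\begin{pmatrix}1&0&0.49\\0&1&0.49\\0&0&0.02\end{pmatrix}.$$
We have $v(\{3\})=1$ and $v(\{1,2,3\})\ge2$. The allocation $(1,\,0.49/1.49,\,0.02/1.49)$ is feasible for $\{1,3\}$, so $v(\{1,3\})=v(\{2,3\})\le2/1.49$.

Thus serving agent 1 adds less than $0.35$ to the cost of serving agent 3, but more than $0.65$ to the cost of serving agents 2 and 3. In a gap sum, marginal costs can only decrease. Tensor powers amplify this defect.

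**Theorem 2.** *For $M=3^d$, we have $\sigma(U^{\otimes d})>M^{1/10}$. For every $\alpha\in(0,1)$, there is $\varepsilon(\alpha)>0$ such that $\sigma(W_\alpha^{\otimes d})\ge M^{\varepsilon(\alpha)}$ for all even $d$, where $M=2^d$.*

The proof is in Appendix A.2. The second statement covers the tensor powers of the numerical example of Réda et al., which is $W_{1/19}$.

## 4 Lower Bounds for Scheduled and Monotone Algorithms

In this section $K=2$. For a phased algorithm, let $S(r)$ be the set of agents still undecided at the start of phase $r$. The algorithm stops when this set is empty.

**Definition 2.** A family of $\delta$-correct phased algorithms is *scheduled with slack $\kappa\ge1$* if it satisfies the two conditions below. The functions $f_{n,r}$ and thresholds $\theta_m(r)$ may depend on $W$ and $\delta$.

1. In phase $r$, agent $n$ draws each arm $f_{n,r}(S(r))$ times. Here $f_{n,r}$ is nondecreasing and submodular, and $f_{n,r}(\emptyset)=0$.
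2. There are thresholds $\theta_m(r)$, tending to infinity with $r$, with the following property. On each instance with means in $[0,1]$ and hardness $c$, for all small enough $\delta$, with probability at least $3/4$,
$$\{m:c_m\ge\kappa\theta_m(r)\}\subseteq S(r)\subseteq\{m:c_m\ge\theta_m(r)\}\quad\text{for all }r.$$

Condition 1 covers any collection of planned sample streams, each running while some member of its group is undecided. The local and global exploration of PF-UCB are of this kind.

Condition 2 describes confidence widths fixed in advance. Suppose that agent $m$ decides when its empirical gap exceeds $2\varepsilon_m(r)$, where $\varepsilon_m(r)$ decreases to zero. If the errors of the mixed means stay below $\varepsilon_m(r)/2$ with probability $3/4$, the condition holds with $\kappa=9$, $\theta_m(1)=0$ and $\theta_m(r)=(3\varepsilon_m(r-1))^{-2}$.

**Theorem 3.** *Let $W$ be invertible with a positive diagonal, and let $0<\beta<\sigma(W)$ and $\kappa\ge1$. There is a finite family $\mathcal F$ of instances, with means in $[0,1]$ and with arm 1 optimal for all agents, such that the following hold.*

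*(i) For any scheduled family with slack $\kappa$ and all small enough $\delta$, there is $\mu\in\mathcal F$ on which, with probability at least $3/4$, the exploration cost exceeds*
$$\frac{\beta}{2\kappa}\,T^\star_W(\mu)\log\frac1{4\delta}.$$

*(ii) Let $\delta\le1/4$, and take any $\delta$-correct algorithm whose expected cost on each $\mu\in\mathcal F$ is at most $C\,T^\star_W(\mu)\log(1/(2.4\delta))$. Then there are $\mu,\nu\in\mathcal F$, with every gap of $\nu$ at most the corresponding gap of $\mu$, and an agent whose expected number of samples is more than $\beta/C$ times larger on $\mu$ than on $\nu$.*

**Discussion** The proof is in Appendix A.3. For $W=U^{\otimes d}$ and $\beta=M^{1/10}/2$, it gives instances whose smallest gap is $M^{-O(1)}$. On these, Theorem 2 of Réda et al. (2022) bounds the cost of W-CPE-BAI by $O(\log M)\,T^\star_W(\mu)\log(1/\delta)$ as $\delta\to0$. Every scheduled algorithm with constant slack loses a factor $\Omega(M^{1/10})$ on one of them. This confirms their belief for the class in Definition 2.

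Part (ii) makes no structural assumption. Any near-optimal algorithm must sometimes respond to a harder instance by giving an agent polynomially less work.

**On sharing the exploration cost** Suppose that the agents in $S$ face hard problems and pay for the samples they need, with agent $m$ paying $\xi_m(S)\ge0$. The rule is *cross-monotone* if a newcomer never raises anyone's payment, that is, $\xi_m(S')\le\xi_m(S)$ for $m\in S\subseteq S'$ (see Moulin and Shenker, 2001). Write $\xi(S):=\sum_{m\in S}\xi_m(S)$.

Charging each agent $\gamma/|S|$ covers the cost and overcharges by a factor of at most $\gamma$. Little better is possible.

**Theorem 4.** *Under the assumptions of Theorem 1, a cross-monotone rule with $v(S)\le\xi(S)\le\beta v(S)$ for all $S$ has $\beta\ge\gamma^{1-30\alpha}/4$.*

## 5 Closed Forms and a Near-Optimal Scheduled Algorithm

For a partition $\mathcal P_i$ of the agents, let $G_i(m)$ be the block containing $m$. Its *cluster matrix* has entries $w^{(i)}_{n,m}=\mathbb 1(n\in G_i(m))/|G_i(m)|$.

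**Theorem 5.** *(i) Every weight matrix satisfies $\rho(W)\le4M^{1/3}$.*

*(ii) If $W=\sum_{i=1}^h\pi_iW^{(i)}$ is a convex combination of cluster matrices, then $v\le\phi\le h^2v$, where*
$$\phi(c):=h\sum_{i=1}^h\pi_i^2\sum_{G\in\mathcal P_i}\max_{m\in G}c_m.$$

The personalized weights have $h=2$, so the correct version of (1) has coefficients $(1-\alpha)^2$ and $\alpha^2$. For equal gaps and $\alpha=M^{-1/2}$, this is smaller than (1) by a factor of order $\sqrt M$.

A tensor product of $d$ personalized matrices of any sizes has $h=2^d$, and hence $\rho\le4^d$. By Theorem 2, exponential growth in the number of features is unavoidable.

The formula in (ii) translates directly into a schedule.

> **Algorithm 1: Scheduled elimination for mixtures of clusterings**
>
> Initially, every arm is active for every agent. For $r=1,2,\dots$, until each agent has one active arm:
>
> 1. Let $S_k(r)$ be the set of agents for which $k$ is one of at least two active arms. Set $L_r:=\log(4KMr^2/\delta)$.
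> 2. Agent $n$ draws arm $k$ the following number of times:
> $$\sum_{i=1}^h\Big\lceil\frac{8h\pi_i^2\,4^rL_r}{|G_i(n)|}\Big\rceil\,\mathbb 1\big(G_i(n)\cap S_k(r)\ne\emptyset\big).$$
> 3. The server estimates the mixed means from this phase's samples only. Each undecided agent discards the arms whose estimates are more than $2\cdot2^{-r}$ below its largest active estimate.
>
> Each agent outputs its remaining arm.

**Theorem 6.** *Let $W$ be as in Theorem 5(ii), let the means lie in $[0,1]$, and set $R:=\log_2(6/\min_{k,m}\Delta'_{k,m})$. With probability at least $1-\delta$, Algorithm 1 outputs all optimal arms, uses at most $R$ communication rounds, and has exploration cost at most*
$$192\,h^2\,T^\star_W(\mu)\log\frac{4KMR^2}{\delta}+hKMR.$$

Both proofs are in Appendix B. A deterministic scheme therefore suffices in the setting of Shi et al. (2021). The obstruction appears only with more general weights.

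## 6 Conclusion

The convex program of the weighted collaborative model cannot in general be replaced by a short formula made of sums and maxima, even after unlimited preprocessing of $W$. For gap sums, the worst-case loss is exactly the effective number of agents.

We have not determined the exponent in terms of $M$, which lies between $1/10$ and $1/3$. Theorem 1 does not cover expressions that also take minima of inverse squared gaps or nest arbitrary powers. Theorem 3(i) does not cover fixed schedules whose confidence widths adapt to samples requested by other agents. We also leave open the corresponding question for regret.

## Appendix A Proof of the Lower Bounds

### A.1 Similarity Weights: Proof of Theorem 1, Corollary 1 and Theorem 4

Let $W=W_\alpha^{\otimes d}$ and fix $\epsilon\in(0,1]$. Set
$$\ell:=\alpha^2d,\qquad s_0:=\lceil e^{4\ell}/\epsilon\rceil,\qquad L:=5\ell+\log\frac{32}{\epsilon^2},\qquad B:=\exp\Big(\frac{12\alpha\sqrt{\ell L}}{1-\alpha^2}\Big).$$
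Note that $\gamma\le e^\ell$. We assume $L\le d$, which holds for both parameter choices made below.

Write $|x|$ for the Hamming weight and $\oplus$ for addition modulo 2. Since $w_{y,x}$ depends only on $x\oplus y$, the function $v$ is invariant under translations of the cube.

**Lemma 2.** *(i) If $|x|\le b$ for all $x\in S$, then $v(S)\le\exp(4\alpha^2b/(1-\alpha^2))$.*

*(ii) If $E=\{x_1,\dots,x_{s_0}\}$ consists of independent uniform points, then $\mathbb E\,v(E)\ge\gamma/(1+\epsilon)$.*

*Proof.* (i) Computing one coordinate at a time gives
$$V_x(w_0)=\Big(1+\frac{4\alpha^2}{1-\alpha^2}\Big)^{|x|}.$$
So the column $w_0$, multiplied by the claimed bound, is feasible for $S$.

(ii) Let $Z_y:=\frac1{s_0\gamma}\sum_i(Mw_{y,x_i})^2$. Each $Mw_{y,x_i}$ is a product of $d$ independent factors, uniform on $\{1-\alpha,1+\alpha\}$. Hence $\mathbb EZ_y=1$ and
$$\mathbb EZ_y^2\le1+\frac1{s_0}\Big(\frac{1+6\alpha^2+\alpha^4}{(1+\alpha^2)^2}\Big)^d\le1+\frac{e^{4\ell}}{s_0}\le1+\epsilon.$$
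Hölder's inequality gives $1\le(\mathbb E\sqrt{Z_y})^{2/3}(\mathbb EZ_y^2)^{1/3}$, so $\mathbb E\sqrt{Z_y}\ge(1+\epsilon)^{-1/2}$.

Lemma 1(iii), with $\lambda$ the empirical distribution of the $x_i$, gives $\sqrt{v(E)}\ge\frac{\sqrt\gamma}{M}\sum_y\sqrt{Z_y}$. Take expectations and apply Jensen's inequality. ∎

**Lemma 3.** *Let $\xi$ be a cross-monotone rule with $\xi(S)\le v(S)$ for all $S$. Suppose that it is translation invariant: $\xi_{x\oplus z}(S\oplus z)=\xi_x(S)$. Then every set $E_0$ of at most $s_0$ agents is contained in a set $S$ with $\xi(S)\le B+\epsilon$.*

*Proof.* Define
$$p_i:=2^{i+2}s_i\lceil\gamma/\epsilon\rceil,\qquad s_{i+1}:=s_ip_i,\qquad \sqrt{b_i}:=\sqrt{2^{-i}d}+\sqrt{2^{i-1}L}.$$
We have $2p_{i+1}=(2p_i)^2$ and $\log(2p_0)\le L$, so $\log(2p_i)\le2^iL$. Also $\sqrt{b_{i+1}}=\sqrt{b_i/2}+\frac12\sqrt{2^iL}$. Squaring gives
$$b_{i+1}\ge b_i/2+\sqrt{b_i\log(2p_i)/2}. \tag{3}$$

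*One step.* Suppose that $b_{i+1}<|x|\le b_i$. We claim that there is a set $T_x\ni x$ of at most $p_i$ points such that
$$\xi_x(T_x)\le2\gamma/p_i\qquad\text{and}\qquad|z|\le b_{i+1}\ \text{ for all }z\in T_x\setminus\{x\}. \tag{4}$$

Draw $y_1,\dots,y_{p_i}$ independently and uniformly from the subgroup $Q:=\{y:y\le x\}$. Let $Y$ be the set of these points, and let $J$ be the number of indices $j$ with $y_j=y_1$. By exchangeability,
$$\mathbb E\big[\xi_{y_1}(Y)/J\big]=\mathbb E[\xi(Y)]/p_i\le\gamma/p_i.$$
Put $z_j:=y_j\oplus y_1\oplus x$ and $T:=\{z_1,\dots,z_{p_i}\}$. Then $z_1=x$, and $\xi_x(T)=\xi_{y_1}(Y)$ by invariance.

For $j\ge2$, the point $z_j$ is uniform on $Q$, so $|z_j|$ is binomial with parameters $|x|$ and $1/2$. By (3) and Hoeffding's inequality, $\mathbb P(|z_j|>b_{i+1})\le1/(2p_i)$. With probability at least $1/2$, therefore, all these points have weight at most $b_{i+1}$.

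On that event none of them equals $x$, so $J=1$. Since payments are nonnegative, some outcome in the event has $\xi_x(T)\le2\gamma/p_i$. This proves (4).

*Iteration.* We construct sets $E_i$ of at most $s_i$ points, each of weight at most $b_i$. The set $E_0$ qualifies because $b_0\ge d$. Given $E_i$, let
$$F_i:=\{x\in E_i:|x|>b_{i+1}\},\qquad E_{i+1}:=(E_i\setminus F_i)\cup\bigcup_{x\in F_i}(T_x\setminus\{x\}).$$
By (4), $E_{i+1}$ has the required properties.

Since $L\le d$, there is an integer $I\ge0$ with $a:=2^I/\sqrt{2d/L}\in[2^{-1/2},2^{1/2}]$. Then
$$b_I=(a+a^{-1}+2)\sqrt{dL/2}\le3\sqrt{dL},$$
so $v(E_I)\le B$ by Lemma 2(i).

Let $S:=\bigcup_{i\le I}E_i=E_I\cup\bigcup_{i<I}F_i$. This set contains every $T_x$ used. By cross-monotonicity and nonnegativity,
$$\xi(S)\le\xi(E_I)+\sum_{i<I}\sum_{x\in F_i}\xi_x(T_x)\le B+\sum_{i<I}\frac{2\gamma s_i}{p_i}\le B+\epsilon.\qquad∎$$

Let $\mathcal G_0$ be the class of nondecreasing submodular set functions that vanish on $\emptyset$.

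**Lemma 4.** *Let $E=\{x_1,\dots,x_s\}$ consist of independent random agents, and let $\Phi$ be an expression of length $N$, viewed as a set function. There is $g\in\mathcal G_0$ with $g\le\Phi$ and*
$$\mathbb E\,\Phi(E)\le(1+4\log N)^2\;\mathbb E\,g(E).$$

*Proof.* Let $\mathcal G_D$ be the class of finite sums of functions $\max(f_1,f_2)$ with $f_1,f_2\in\mathcal G_{D-1}$. These classes increase with $D$ and are closed under sums.

*Balancing.* We show by induction on $N$ that $\Phi\in\mathcal G_D$ for $D=\lfloor\log_{3/2}N\rfloor$. A leaf belongs to $\mathcal G_0$.

If $N\ge2$, descend from the root through larger children until reaching a subtree $\Psi_1$ with at most $2N/3$ leaves. It has more than $N/3$ leaves. Let $\Psi_2$ be the sum of the sibling subtrees at the $+$ nodes of this path. Let $\Psi_3$ be $\Phi$ with $\Psi_1$ replaced by zero.

Addition distributes over $\max$ and all values are nonnegative, so $\Phi=\max(\Psi_1+\Psi_2,\Psi_3)$. Each $\Psi_j$ is zero or has length at most $2N/3$, which completes the induction.

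*A variance bound.* Every $f\in\mathcal G_D$ is a maximum of nonnegative additive set functions. For $\mathcal G_0$, take the vectors of marginal values along all orderings of the agents. The property is preserved by sums and maxima.

Given $E$, choose an additive $a\le f$ with nonnegative coefficients and $a(E)=f(E)$. Let $E_{-i}:=\{x_j:j\ne i\}$. The difference $f(E)-f(E_{-i})$ lies in $[0,a_{x_i}]$, and it is zero if $x_i$ is repeated. If $f(E)>0$, it follows that
$$\sum_i\Big(\sqrt{f(E)}-\sqrt{f(E_{-i})}\Big)^2\le\frac{\sum_{m\in E}a_m^2}{f(E)}\le\max_{m\in E}f(\{m\}).$$
If $f(E)=0$, the left side is zero.

The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) states that $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$ when $Z$ is a function of independent variables and each $Z_i$ is a function of all but the $i$-th. Thus
$$\operatorname{Var}\sqrt{f(E)}\le\mathbb E\max_{m\in E}f(\{m\}). \tag{5}$$

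*Induction on $D$.* We claim that each $f\in\mathcal G_D$ has a minorant $g\in\mathcal G_0$ with $\mathbb Ef(E)\le(1+\sqrt2D)^2\,\mathbb Eg(E)$. This is trivial for $D=0$, and it is preserved by sums.

So let $f=\max(f_1,f_2)$, where $f_1,f_2\in\mathcal G_{D-1}$ have minorants $g_1,g_2$ given by induction. The function $g_3(S):=\max_{m\in S}f(\{m\})$ is a third minorant of $f$ in $\mathcal G_0$. Choose $g$ among these three to maximize $G:=\mathbb Eg(E)$. With $X_j:=\sqrt{f_j(E)}$,
$$\sqrt{f(E)}\le\max_j\mathbb EX_j+\Big(\sum_{j=1}^2(X_j-\mathbb EX_j)^2\Big)^{1/2}.$$
Take $L^2$ norms. Jensen's inequality, the induction hypothesis and (5) give
$$\sqrt{\mathbb Ef(E)}\le\big(1+\sqrt2(D-1)\big)\sqrt G+\sqrt{2G}.$$
This proves the claim. Finally, $\sqrt2\log_{3/2}N\le4\log N$. ∎

**Combining the lemmas.** Put $\beta_0:=\gamma/((1+\epsilon)^2B)$, and let $E$ be as in Lemma 2(ii). Since $B\ge1$,
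$$\mathbb E\,v(E)\ge\beta_0(B+\epsilon). \tag{6}$$

First, let $\xi$ be cross-monotone with $v\le\xi\le\beta v$. Averaging it over translations preserves these properties and makes it invariant. Choose an outcome $E_0$ with $v(E_0)\ge\mathbb Ev(E)$, and apply Lemma 3 to $\xi/\beta$. We get
$$v(E_0)\le v(S)\le\xi(S)\le\beta(B+\epsilon),$$
so $\beta\ge\beta_0$.

Next, let $g\in\mathcal G_0$ satisfy $g\le\beta v$. Number the agents, and set $\xi_m(S):=g(S\cap[m])-g(S\cap[m-1])$. This rule is cross-monotone and has total $g(S)$. Its average over translations has total $\bar g(S):=\frac1M\sum_zg(S\oplus z)$, which is nondecreasing.

Lemma 3 therefore gives $\bar g(E)\le\beta(B+\epsilon)$ for every outcome $E$. The law of $E$ is translation invariant, so
$$\mathbb E\,g(E)=\mathbb E\,\bar g(E)\le\beta(B+\epsilon). \tag{7}$$
If also $g\ge v$, then (6) gives $\beta\ge\beta_0$. Taking $H=\{0,1\}$ shows that $\sigma(W)\ge\beta_0$.

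Finally, let $\Phi$ be an expression of length $N$ with $v\le\Phi\le\beta v$. Apply (7) to the minorant from Lemma 4. With (6), this gives $\beta\ge\beta_0/(1+4\log N)^2$.

For Theorems 1 and 4, take $\epsilon=1$. Since $\ell\ge4$ and $\alpha\le1/30$, we have $L\le6\ell\le d$. Using $\log\gamma\ge(1-\alpha^2)\ell$,
$$\log B\le\frac{12\sqrt6\,\alpha}{(1-\alpha^2)^2}\log\gamma\le30\alpha\log\gamma.$$
Hence $\beta_0\ge\gamma^{1-30\alpha}/4$.

For Corollary 1, the case $\Gamma=1$ is trivial. Otherwise, take $\alpha^2=(\log\Gamma)/d$ and let $d\to\infty$ with $\epsilon$ fixed. Then $\gamma\le\Gamma$, $\gamma\to\Gamma$ and $B\to1$, so $\beta_0\to\Gamma/(1+\epsilon)^2$. Let $\epsilon\to0$. ∎

### A.2 Tensor Powers: Proof of Theorem 2

**Lemma 5.** *For any $W$ and nonzero $c,c'\in\mathbb R_+^M$,*
$$\sigma(W^{\otimes d})\ge\Big(\frac{v_W(c\vee c')+v_W(c\wedge c')}{v_W(c)+v_W(c')}\Big)^d.$$

*Proof.* Let $H$ consist of all products of $d$ entries of $c$ and $c'$. Let $g$ be submodular on the corresponding grid, with $v\le g\le\beta v$. Take independent random vectors $X_i$, uniform on $\{c,c'\}$, and $Y_i$, uniform on $\{c\vee c',c\wedge c'\}$.

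For fixed nonnegative $a$ and $b$, the map $z\mapsto a\otimes z\otimes b$ commutes with $\vee$ and $\wedge$. So replacing one factor $Y_i$ by $X_i$ in a tensor product cannot decrease the expectation of $g$. After $d$ replacements, Lemma 1(iv) gives
$$(\mathbb Ev_W(Y_1))^d\le\mathbb Eg(Y_1\otimes\dots\otimes Y_d)\le\mathbb Eg(X_1\otimes\dots\otimes X_d)\le\beta\,(\mathbb Ev_W(X_1))^d.\qquad∎$$

For $U$, take $c=\{1,3\}$ and $c'=\{2,3\}$, so that $H=\{0,1\}$. By Section 3, the ratio is at least $3\cdot1.49/4=1.1175>3^{1/10}$.

For the second statement, it suffices to show that $v$ is not submodular when $W=W_\alpha^{\otimes2}$. The matrix of squared weights is $A=A_1\otimes A_1$, where
$$A_1=\begin{pmatrix}p&q\\q&p\end{pmatrix},\qquad p=\frac{(1+\alpha)^2}4>q=\frac{(1-\alpha)^2}4>0.$$
In the variables $b_m=1/c_m$ and $x_n=1/t_n$, the value $v(c)$ becomes
$$F(b):=\min\Big\{\sum_n1/x_n: Ax\le b,\ x>0\Big\}.$$

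At $b=\mathbf 1$, both $x=A^{-1}b$ and the multiplier vector $A^{-1}(x_n^{-2})_n$ are positive multiples of $\mathbf 1$. Both remain positive for $b$ near $\mathbf 1$. By the KKT conditions, $F(b)=\sum_n1/(A^{-1}b)_n$ in that neighborhood.

The Hessian of $F$ at $\mathbf 1$ is thus a positive multiple of $A^{-2}=A_1^{-2}\otimes A_1^{-2}$. The $(00,11)$ entry of $A^{-2}$ is $\big(2pq/(p^2-q^2)^2\big)^2>0$. For small $s>0$, therefore,
$$F(\mathbf 1+se_{00}+se_{11})+F(\mathbf 1)>F(\mathbf 1+se_{00})+F(\mathbf 1+se_{11}).$$
Taking reciprocals exchanges $\vee$ and $\wedge$, so the corresponding ratio in Lemma 5 exceeds one. ∎

### A.3 Algorithms: Proof of Theorem 3

**The instances.** There is a finite $H\subset(0,\infty)$ with the following property:

$(\ast)$ Every nondecreasing submodular $g\ge v$ on $H^M$ has $g(c)>\beta v(c)$ at some $c$.

To see this, pick $\beta'\in(\beta,\sigma(W))$ and a finite $H$ on which distortion $\beta'$ is impossible. If $0\in H$, replace it by some $\eta\in(0,a)$, where $a$ is the least positive element of $H$.

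Suppose that a nondecreasing submodular $g$ satisfies $v\le g\le\beta v$ on the new grid. On the old grid, define $g'(c):=g(c\vee\eta\mathbf 1)$ for $c\ne0$, and $g'(0):=0$. This function is nondecreasing and submodular. By Lemma 1, $v\le g'\le\beta(1+\eta\gamma/a)v$, which is a contradiction for small $\eta$.

For $c>0$, define the instance $\mu(c)$ by the row vectors
$$\mu_{2,\cdot}=\tfrac12\mathbf 1,\qquad\mu_{1,\cdot}=\tfrac12\mathbf 1+(c_m^{-1/2})_m\,W^{-1}.$$
It has hardness $c$, and arm 1 is optimal for all agents. Property $(\ast)$ is unchanged by scaling $H$. So we may assume that all instances in $\mathcal F:=\{\mu(c),\mu(\kappa c):c\in H^M\}$ have means in $[0,1]$.

For $W=U^{\otimes d}$ and $\beta=M^{1/10}/2$, we can start from $H=\{0,1\}$ and take $\eta=1/M$. The columns of $W^{-1}$ have $\ell_1$ norm at most $99^d$, so scaling by $4M\cdot99^{2d}$ suffices. For constant $\kappa$, all gaps are then at least $M^{-O(1)}$, as stated in Section 4.

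**Part (i).** Take $\delta<1/4$ small enough for Condition 2 to hold throughout $\mathcal F$, and let $\Lambda:=\log(1/(4\delta))$. Define
$$t_n(c):=\sum_rf_{n,r}\big(\{m:c_m\ge\theta_m(r)\}\big).$$
The sum is finite. It is nondecreasing and submodular in $c$, because thresholding turns $\vee$ and $\wedge$ into union and intersection.

Fix $c\in H^M$ and an agent $m$, and write $t=t(c)$. Generate the rewards in advance, with one sequence for each arm and agent. Consider the event that the algorithm stops, outputs arm 1 for $m$, and uses at most $t_n$ rewards from each sequence of each agent $n$.

This event depends only on those rewards and on the algorithm's internal randomness. Its probability is at least $3/4-\delta\ge1/2$ under $\mu(c)$. It is at most $\delta$ under any instance in which $m$ prefers arm 2. By data processing, the KL divergence between the two laws of those rewards is at least $\mathrm{kl}(1/2,\delta)\ge\Lambda/2$.

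In particular, $t_n>0$ whenever $w_{n,m}>0$, since otherwise some such instance has divergence zero. For each of these $n$, lower $\mu_{1,n}$ and raise $\mu_{2,n}$ by $s\,w_{n,m}/(t_nV_m(t))$. If $s>c_m^{-1/2}/2$, agent $m$ now prefers arm 2, and only finitely many values of $s$ create a tie for another agent. The divergence is $s^2/V_m(t)$. Letting $s$ decrease to $c_m^{-1/2}/2$ gives $c_mV_m(t)\le1/(2\Lambda)$.

Hence $g(c):=\|t(c)\|_1/(2\Lambda)\ge v(c)$ on $H^M$. By $(\ast)$, some $c$ has $\|t(c)\|_1>2\Lambda\beta v(c)$. On the instance $\mu(\kappa c)$, the left inclusion in Condition 2 shows that, with probability at least $3/4$, the cost is at least
$$2\|t(c)\|_1>4\Lambda\beta v(c)=\frac{\beta}{2\kappa}\,T^\star_W(\mu(\kappa c))\,\Lambda.$$

**Part (ii).** Now let $\Lambda:=\log(1/(2.4\delta))$, and let $\tau_n(c)$ be the expected number of samples of agent $n$ on $\mu(c)$. By (2) and the inequality $1/a+1/b\ge4/(a+b)$, the vector $\tau(c)/(8\Lambda)$ is feasible for $c$.

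Let $\mathcal E$ be the set of vectors in $H^M$ with at most one coordinate above $\min H$, and define
$$t_n(c):=\max\{\tau_n(e):e\in\mathcal E,\ e\le c\}.$$
An element of $\mathcal E$ lies below $c\vee c'$ exactly when it lies below $c$ or below $c'$. So $t_n(c\vee c')=\max(t_n(c),t_n(c'))$, and $t_n$ is nondecreasing and submodular.

For each $m$, some $e\in\mathcal E$ has $e\le c$ and $e_m=c_m$. Hence $t(c)/(8\Lambda)$ is feasible for $c$. By $(\ast)$, some $c$ satisfies
$$\sum_nt_n(c)>8\Lambda\beta v(c)\ge\frac\beta C\sum_n\tau_n(c).$$
So there are $n$ and $e\le c$ with $\tau_n(e)>(\beta/C)\,\tau_n(c)$. Take $\mu=\mu(e)$ and $\nu=\mu(c)$. ∎

## Appendix B Proof of the Upper Bounds

### B.1 Proof of Theorem 5

**(i)** Let $b:=M^{1/3}$ and $q_n:=\frac1M\sum_mw_{n,m}$, so that $\sum_nq_n=1$. Set $A_m:=\{n:w_{n,m}>bq_n\}$. Each $n$ belongs to at most $M/b=b^2$ of these sets. Define
$$u_{n,m}:=\begin{cases}2\,w_m(A_m)\,w_{n,m}&\text{if }n\in A_m,\\2bq_n&\text{otherwise.}\end{cases}$$
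The indices inside $A_m$ contribute at most $1/2$ to $V_m(u_{\cdot,m})$, and so do those outside. Thus $t_n:=\max_mu_{n,m}c_m$ is feasible for $c$, and $\phi(c):=\sum_n\max_mu_{n,m}c_m\ge v(c)$.

For each $n$, choose an index $m(n)$ attaining the maximum. The sets $P_m:=\{n\in A_m:m(n)=m\}$ are disjoint. Let $t^\star$ be optimal for $c$. By Lemma 1 and the Cauchy–Schwarz inequality,
$$\begin{aligned}\phi(c)&\le2b\max_mc_m+2\sum_mc_m\,w_m(A_m)\,w_m(P_m)\\&\le2b\,v(c)+2\sum_m\sqrt{t^\star(A_m)\,t^\star(P_m)}\\&\le2b\,v(c)+2\sqrt{b^2v(c)\cdot v(c)}=4b\,v(c).\end{aligned}$$

**(ii)** Define
$$t_n(c):=h\sum_i\frac{\pi_i^2}{|G_i(n)|}\max_{m\in G_i(n)}c_m. \tag{8}$$
Then $\|t(c)\|_1=\phi(c)$, and $t_n(c)\ge hc_m\sum_i\pi_i^2w^{(i)}_{n,m}$ for every $m$. By Cauchy–Schwarz,
$$w_{n,m}^2\le\Big(\sum_i\pi_i^2w^{(i)}_{n,m}\Big)\Big(\sum_iw^{(i)}_{n,m}\Big).$$
Therefore $c_mV_m(t(c))\le\frac1h\sum_{n,i}w^{(i)}_{n,m}=1$, which gives $v\le\phi$.

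Conversely, $w_m(G)\ge\pi_i$ for $m\in G\in\mathcal P_i$. Summing Lemma 1(i) over the blocks of $\mathcal P_i$ gives $v(c)\ge\pi_i^2\sum_{G\in\mathcal P_i}\max_{m\in G}c_m$. Summing over $i$ gives $\phi\le h^2v$. ∎

### B.2 Proof of Theorem 6

Given the past, the sample counts for arm $k$ in phase $r$ are fixed. They are at least $8\cdot4^rL_r$ times the allocation (8) for the set $S_k(r)$. For $m\in S_k(r)$, the estimate of $\mu'_{k,m}$ is therefore conditionally Gaussian and unbiased, with variance at most $1/(8\cdot4^rL_r)$.

Its error exceeds $2^{-r}/2$ with probability at most $2e^{-L_r}=\delta/(2KMr^2)$. By a union bound, with probability at least $1-\delta$ this never happens.

On this event no optimal arm is discarded. A suboptimal arm with gap above $3\cdot2^{-r}$ is discarded by the end of phase $r$. Hence
$$m\in S_k(r)\ \Longrightarrow\ \Delta'_{k,m}\le6\cdot2^{-r}.$$
This includes $r=1$, since gaps are at most one. It also includes $k=k^\star_m$, since some suboptimal arm is then still active.

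So there are at most $R$ phases, and every block $G$ satisfies
$$\sum_r4^r\,\mathbb 1\big(G\cap S_k(r)\ne\emptyset\big)\le\tfrac43\cdot36\max_{m\in G}c_{k,m}.$$
The exploration cost is thus at most $384\,L_R\sum_k\phi(c_k)+hKMR$, where the last term accounts for rounding. Finally,
$$\sum_k\phi(c_k)\le h^2\sum_kv(c_k)\le h^2\,T^\star_W(\mu)/2.\qquad∎$$

## Appendix C Supplementary Proof

**Proof of Lemma 1.** Monotonicity and homogeneity follow from the definition. If $t$ and $t'$ are feasible for $c$ and $c'$, then $t\vee t'$ is feasible for $c\vee c'$.

For (i), Cauchy–Schwarz gives $w_m(A)^2\le t(A)V_m(t)$. Taking $A=[M]$ gives the lower bound in (ii), and the upper bound follows from monotonicity and homogeneity. Since $V_m(w_m)=1$, the vector $\sum_mw_m$ is feasible for $[M]$, so $\gamma\le M$.

For (iii), normalizing the allocation gives
$$v(c)=\inf_q\max_\lambda\sum_n\frac{\sum_m\lambda_mc_mw_{n,m}^2}{q_n},$$
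where $q$ ranges over strictly positive probability vectors. The objective is continuous and convex in $q$, and linear in $\lambda$ on a compact simplex. Sion's minimax theorem therefore allows us to exchange the two operations. We conclude with the identity $\inf_q\sum_na_n/q_n=(\sum_n\sqrt{a_n})^2$.

For (iv), the tensor product of two feasible allocations is feasible, which gives one inequality. The tensor product of two maximizers in (iii) gives the other. ∎
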